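# Convex Splitting with Correlated Decoys: Integer Orders of Convergence, with Applications to Port-Based Teleportation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex splitting decouples a bipartite state by hiding one half of it among $M-1$ independent decoys. For a correlated state, its trace-distance error decays no faster than $M^{-1/2}$. We ask what is gained when the decoys may be correlated with one another and with the hidden state. For every fixed finite-dimensional state, we prove that the optimal error is either $\Theta(M^{-\kappa})$ for a positive *integer* $\kappa$, or at most exponentially small in $M$. The order $\kappa$ is determined by linear equations, and every positive integer occurs. We also give a one-shot bound of order $1/M$ in terms of the sandwiched Rényi information. The same invariant governs port-based simulation of a finite-dimensional channel, whose optimal error with $M$ ports is $\Theta(M^{-2\kappa})$ or at most exponentially small. In particular, if the sender holds $n$ copies of an unknown pure state, the optimal infidelity of port-based teleportation is $\Theta(M^{-2n})$ for fixed $n$ and dimension. The same order is optimal for applying a unitary, stored from $M$ adaptive queries, to a pure state given in $n$ copies.

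## 1. Introduction

*Convex splitting*, introduced by Anshu, Devabathini, and Jain [1], removes the correlations of a state $\rho_{AB}$ by placing $A$ at a random position in a row of $M$ registers. The other registers, which we call *decoys*, hold independent copies of a state $\tau_A$. Cheng and Gao [2] showed that the resulting mixture is within trace distance

$$
2^{\frac2\alpha-2}\,\mathrm e^{-\frac{\alpha-1}{\alpha}\left(\log M-I_\alpha^*(\rho_{AB}\|\tau_A)\right)},\qquad \alpha\in[1,2], \tag{1}
$$

of $\tau_A^{\otimes M}\otimes\rho_B$, where $I^*_\alpha$ is the generalized sandwiched Rényi information. The exponent in (1) is now known to be exact for product sources [3]; see [4, 5] for other recent analyses. For a fixed correlated state, this construction has error $\Omega(M^{-1/2})$. One sees this by conditioning on a measurement of $B$ and counting the registers that pass a suitable test.

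The decoys are discarded once the position is revealed, so nothing requires them to be independent. Anshu and Jain [6] used dependent decoys to save resources. Our aim is to use them to reduce the error. Write $A^M=A_1\cdots A_M$ and $[M]=\{1,\dots,M\}$, and define

$$
\Delta_M^\star(\rho_{AB}):=\inf\ \frac12\Big\|\frac1M\sum_{m=1}^M\omega^{(m)}_{A^MB}-\tau_{A^M}\otimes\rho_B\Big\|_1 . \tag{2}
$$

The infimum is over all states $\tau_{A^M}$ and all states $\omega^{(m)}$ whose marginal on $A_mB$ is exactly $\rho_{AB}$. We study two questions.

> **(Q1) For a fixed state, how fast does $\Delta^\star_M(\rho_{AB})$ tend to zero?**
>
> **(Q2) For a fixed $M$, can correlated decoys improve on (1)?**

For (Q1), we attach to each finite-dimensional state a *splitting order* $\kappa\in\{1,2,\dots,\infty\}$ and prove (Theorems 4 and 5)

$$
\begin{cases}
c\,M^{-\kappa}\le\Delta_M^\star(\rho_{AB})\le C\,M^{-\kappa}, & \kappa<\infty,\\[2pt]
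\Delta_M^\star(\rho_{AB})\le C\,\mathrm e^{-cM}, & \kappa=\infty,
\end{cases} \tag{3}
$$

with constants $c,C>0$ that depend on the state. Thus the optimal error never has a fractional power, a power with a logarithmic correction, or a stretched exponential as its order. The number $\kappa$ is the first order at which a small filter on $A$ can no longer be concealed from $B$ by a filter on the purifying system. Every value of $\kappa$ occurs. A random state has $\kappa=1$ if its rank is smaller than that of $\rho_B$, and $\kappa=\infty$ otherwise (Section 3.3).

For (Q2), let $d=\dim A$ and let $\pi_A$ be maximally mixed. Preparing all decoys in one common random state gives (Theorem 9)

$$
\Delta_M^\star(\rho_{AB})\le\frac dM\,\mathrm e^{\frac12I_2^*(\rho_{AB}\|\pi_A)} . \tag{4}
$$

This is the bound (1) at $\alpha=2$ and $\tau_A=\pi_A$, multiplied by $2d/\sqrt M$.

Our applications concern protocols in which the receiver only selects a register. For the identity channel this is *port-based teleportation* [7]. Its optimal infidelity is $\Theta(M^{-2})$ [7, 8, 9], as is that of storing and retrieving a unitary [9, 10]. Port-based simulation of noisy qubit channels was studied in [11]. We show that for a general finite-dimensional channel the optimal error is $\Theta(M^{-2\kappa})$, or at most exponentially small if $\kappa=\infty$ (Theorem 12).

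One case is teleportation from $n$ copies of a state. Grosshans et al. [12] solved the probabilistic version for one port, and a classically known state can be sent with exponentially small error [13, 14]. We prove that for each fixed $n$ the optimal infidelity is $\Theta(M^{-2n})$ (Theorem 13). To our knowledge, neither (3) nor this order for any $n\ge2$ was known.

Section 2 defines the splitting order and proves two key lemmas. Sections 3 and 4 answer (Q1) and (Q2). Section 5 contains the applications, and Section 6 concludes.

## 2. Preliminaries and Correlated Convex Splitting

All spaces are finite-dimensional, and $d=\dim A\ge2$. We restrict $B$ to the support of $\rho_B$, so that $\rho_B>0$, and put $b=\dim B$. We write $\rho=\rho_{AB}$ and $\pi=\mathbb 1_A/d$.

Let $P$ be the support projection of $\rho$, let $Q=\mathbb 1-P$, and let $\lambda$ be the least nonzero eigenvalue of $\rho$. Let $\mathcal H_P$ be the space of Hermitian operators $X$ with $X=PXP$, and let $\mathfrak h$ be the space of traceless Hermitian operators on $A$. The constants $c,C>0$ depend only on $\rho$ and may change from line to line.

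We test a splitting against tensor powers. Take states as in (2), and put $\omega=\frac1M\sum_m\omega^{(m)}$. For any operator $G$ on $A$, set

$$
s(G):=\frac1M\sum_{m=1}^M\operatorname{Tr}_{A^M\setminus A_m}\!\big[G^{\otimes(M-1)}\omega^{(m)}\big],\qquad t(G):=\operatorname{Tr}\big[G^{\otimes M}\tau\big],
$$

identifying each $A_m$ with $A$. Then

$$
\boxed{\ \operatorname{Tr}_{A^M}\!\big[G^{\otimes M}(\omega-\tau\otimes\rho_B)\big]=\operatorname{Tr}_A[G\,s(G)]-t(G)\,\rho_B .\ } \tag{5}
$$

The marginal constraint gives $s(\mathbb 1)=\rho$. It also forces $\omega^{(m)}$ to be supported in the range of $P_{A_mB}\otimes\mathbb 1$, so $s(G)=Ps(G)P$. The following definition records how well the right side of (5) can vanish near $G=\mathbb 1$ under these two constraints.

**Definition 1 (Splitting order).** The order $\kappa=\kappa(\rho)$ is the supremum of the integers $k$ for which there is a polynomial map $s:\mathfrak h\to\mathcal H_P$ with

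$$
s(0)=\rho,\qquad \operatorname{Tr}_A[(\mathbb 1+H)\,s(H)]=\rho_B+O(\|H\|^k)\quad\text{as }H\to0. \tag{6}
$$

The constant map shows that $\kappa\ge1$. For each $k$, condition (6) is a finite system of linear equations, with no positivity constraint.

The first lemma turns a solution of (6) into positive operators whose sum is exactly a product state.

**Lemma 2 (Exact decoupling with a perturbed marginal).** *For all sufficiently large $M$ there are a state $\tau_{A^M}$, a number $\eta\ge0$, and operators $\sigma^{(m)}\ge0$ on $A^MB$ such that*

$$
\sum_{m=1}^M\sigma^{(m)}=\tau\otimes\rho_B,\qquad \sigma^{(m)}_{A_mB}=\frac1M\cdot\frac{\rho+\eta\,\pi\otimes\rho_B}{1+\eta}. \tag{7}
$$

*Here $\eta\le CM^{-2\kappa}$ if $\kappa<\infty$, and $\eta\le C\mathrm e^{-cM}$ if $\kappa=\infty$.*

The second lemma is the source of all our polynomial lower bounds.

**Lemma 3 (Polynomial converse).** *Suppose $\kappa<\infty$. Let $s(U)$ be an operator on $AB$ and $t(U)$ a scalar, both polynomials of degree at most $D\ge1$ in the entries of $U\in\mathrm U(d)$ and their conjugates. Assume $s=PsP$, $|t|\le1$, and $t(\mathbb 1)=1$. Then*

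$$
\|s(\mathbb 1)-\rho\|_1+\sup_U\big\|\operatorname{Tr}_A[Us(U)]-t(U)\rho_B\big\|_1\ge c\,D^{-\kappa}. \tag{8}
$$

*Remark.* Smooth profiles that vanish on a boundary also underlie optimized teleportation resources [7, 8], where they are placed on Young diagrams. Our profile lives on the state space, and it is corrected to higher order using (6). Lemma 3 is in the spirit of the polynomial method [15].

### 2.1. Preliminaries

**Fact 1 (Polarization).** The operators $(\mathbb 1+H)^{\otimes M}$, $H\in\mathfrak h$, span the permutation-invariant operators on $A^M$.

Indeed, tensor powers span the symmetric tensors, and a homogeneous polynomial that vanishes on $\mathbb 1+\mathfrak h$ is zero.

**Fact 2 (Krull's intersection theorem [16, Theorem 10.17]).** Let $\mathfrak m$ be an ideal of a Noetherian ring, and let $\mathcal M$ be a finitely generated module. Every element of $\bigcap_k\mathfrak m^k\mathcal M$ is annihilated by some element of $1+\mathfrak m$.

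**Fact 3 (Bernstein's inequality [17, Chapter 11]).** Let $g(\theta)=\sum_la_l\mathrm e^{i\mu_l\theta}$ be a finite sum with $\mu_l\in[-D,D]$. Then $\sup_{\mathbb R}\|g^{(j)}\|\le D^j\sup_{\mathbb R}\|g\|$. By duality, the coefficients may lie in any normed space.

**Fact 4 (Fidelity [18, Chapter 3]).** On positive operators, $F(X,Y)=\|\sqrt X\sqrt Y\|_1$ is increasing in each argument, and $F(\sum X_m,\sum Y_m)\ge\sum F(X_m,Y_m)$. For a projection $\Pi$, we have $F(\Pi Y\Pi,Y)=\operatorname{Tr}[\Pi Y]$. The trace distance of two states is at most their purified distance $\sqrt{1-F^2}$.

**Fact 5 (Wishart moments [19]).** Let $W$ be a random positive $d\times d$ matrix with density proportional to $(\det W)^d\mathrm e^{-\operatorname{Tr}W}$. Then $\operatorname{Tr}W$ has the Gamma law of shape $2d^2$ and is independent of $W/\operatorname{Tr}W$. With $\mathbb F$ the swap operator,

$$
\mathbb E[W^{-1}\otimes W^{-1}]=\frac{d\,\mathbb 1+\mathbb F}{d(d^2-1)}.
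$$

We fix a Hilbert–Schmidt orthonormal basis $Z_1,\dots,Z_{d^2-1}$ of $\mathfrak h$.

### 2.2. Proofs of the Key Lemmas

*Proof of Lemma 2.*

**Step 1: an exact polynomial solution.** We construct a Hermitian-valued polynomial $s$ and a real polynomial $q$ on $\mathfrak h$ such that

$$
s(0)=\rho,\qquad\operatorname{Tr}_A[(\mathbb 1+H)s(H)]=q(H)\rho_B\quad\text{for all }H\in\mathfrak h, \tag{9}
$$

with the following additional property:

* (a) if $\kappa=\infty$, then $s=PsP$;
* (b) if $\kappa=k<\infty$, then $Qs(H)=O(\|H\|^k)$ and $Qs(H)Q=O(\|H\|^{2k})$.

For (a), work over the ring of real polynomials on $\mathfrak h$, and let $\mathfrak m$ be the ideal of those vanishing at $0$. Let $\mathcal M$ be the module of polynomial maps from $\mathfrak h$ to Hermitian operators on $B$. Let $\mathcal M_0$ be the submodule of maps $\operatorname{Tr}_A[(\mathbb 1+H)s'(H)]$, where $s':\mathfrak h\to\mathcal H_P$ is polynomial and $s'(0)=0$.

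Put $v(H)=\operatorname{Tr}_A[H\rho]$. Condition (6) says that $v\in\mathcal M_0+\mathfrak m^k\mathcal M$, and this holds for all $k$. By Fact 2 applied to $\mathcal M/\mathcal M_0$, there is a polynomial $q$ with $q(0)=1$ and $qv\in\mathcal M_0$. Write $qv=\operatorname{Tr}_A[(\mathbb 1+H)s']$. Then $s=q\rho-s'$ satisfies (9).

For (b), given a Hermitian $Y$ on $B$, let $Y'$ be the unique solution of $Y'\rho_B+\rho_BY'=Y$. Put

$$
\Gamma(Y)=(\mathbb 1\otimes Y')\rho+\rho(\mathbb 1\otimes Y').
$$

This map is linear, with $\operatorname{Tr}_A\Gamma(Y)=Y$ and $Q\Gamma(Y)Q=0$. Start from a solution $s_k$ of (6), and define for $j\ge k$

$$
R_j:=\operatorname{Tr}_A[(\mathbb 1+H)s_j]-\rho_B,\qquad s_{j+1}:=s_j-\Gamma(R_j). \tag{10}
$$

Then $R_{j+1}=-\operatorname{Tr}_A[H\,\Gamma(R_j)]$, so $R_j=O(\|H\|^j)$. Since $\operatorname{Tr}[(\mathbb 1+H)\pi]=1$, the polynomial $s=s_{2k}-\pi\otimes R_{2k}$ satisfies (9) with $q=1$. It also satisfies (b).

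**Step 2: from polynomials to densities.** Write $H=d\sum_ah_aZ_a$ and $s(H)=\sum_{|\beta|\le r}s_\beta h^\beta$, where $r\ge1$ bounds the degree. For $u$ in the unit ball of $\mathbb R^{d^2-1}$, the operator

$$
x(u):=\frac1d\Big(\mathbb 1+\sum_au_aZ_a\Big)
$$

is a state, and $\operatorname{Tr}[(\mathbb 1+H)x(u)]=1+h\cdot u$. Define

$$
(\mathcal I_Nf)(h):=\int f(u)\,(1+h\cdot u)^N\,\mathrm du .
$$

If $f$ is $C^1$ and supported in the closed unit ball, integration by parts gives

$$
h_a\,\mathcal I_Nf=\mathcal I_{N+1}\Big(-\frac{\partial_af}{N+1}\Big),\qquad
\mathcal I_Nf=\mathcal I_{N+1}\Big(f+\frac{\operatorname{div}(uf)}{N+1}\Big). \tag{11}
$$

The second identity follows from the first, because $\mathcal I_{N+1}f=\mathcal I_Nf+\sum_ah_a\mathcal I_N(u_af)$.

Set $N=M-1-r$. Let $L\ge r+1$ be an integer, to be chosen later, and let $p$ be the probability density proportional to $(1-|u|^2)_+^L$. This function is $C^r$. Apply to $p$ the first identity of (11) $|\beta|$ times, and then the second $r-|\beta|$ times. We obtain a real function $p_\beta$ with $\mathcal I_{M-1}p_\beta=h^\beta\,\mathcal I_Np$. Hence $f:=\sum_\beta p_\beta s_\beta$ satisfies

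$$
\mathcal I_{M-1}f=s(H)\,\mathcal I_Np,\qquad\int f=\rho, \tag{12}
$$

where the second equation is the first at $h=0$.

On the open ball, put

$$
\xi(u):=\frac{L}{N(1-|u|^2)}.
$$

All constants below are independent of $L$, $M$, and $u$. A derivative of $p$ of order at most $j\le r$ is bounded by $C(N\xi)^jp$. Therefore a product of $j\le r$ operators of the forms $\partial_a/(N+i)$ and $\operatorname{div}(u\,\cdot)/(N+i)$ sends $p$ to a function bounded by $C\xi^jp$. Expanding the definition of $p_\beta$ gives

$$
|p_\beta|\le C\xi^{|\beta|}(1+\xi)^{r-|\beta|}p,\qquad|p_0-p|\le C\xi(1+\xi)^{r-1}p. \tag{13}
$$

Under $p$, the variable $1-|u|^2$ has the law $\mathrm{Beta}\big(L+1,\frac{d^2-1}2\big)$. So for $j\le L$,

$$
\int\xi^jp=\Big(\frac LN\Big)^j\prod_{i=1}^j\Big(1+\frac{d^2-1}{2(L+1-i)}\Big)\le\Big(\frac{d^2L}N\Big)^j. \tag{14}
$$

**Step 3: restoring positivity.** By (13), $\|f-p\rho\|_\infty\le C\xi p$ wherever $\xi\le1$. We can thus fix $\delta\in(0,1]$, depending only on $\rho$, such that $PfP\ge\frac\lambda2pP$ wherever $\xi\le\delta$.

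In case (a), this already gives $f\ge0$ on $\{\xi\le\delta\}$. In case (b), we have $Qs_\beta=0$ for $|\beta|<k$ and $Qs_\beta Q=0$ for $|\beta|<2k$. On $\{\xi\le\delta\}$, every vector $y$ therefore satisfies

$$
\langle y,fy\rangle\ge p\Big(\frac\lambda2|Py|^2-C\xi^k|Py||Qy|-C\xi^{2k}|Qy|^2\Big)\ge-C'\xi^{2k}p\,|y|^2 .
$$

On $\{\xi>\delta\}$, in both cases, (13) gives $\|f\|_\infty\le C(\xi/\delta)^rp\le C(\xi/\delta)^Lp$.

Since $\pi\otimes\rho_B>0$, it follows that $f+\nu\,\pi\otimes\rho_B\ge0$ on the open ball, where

$$
\nu:=\begin{cases}C(\xi/\delta)^L\,p&\text{in case (a)},\\ C\big(\xi^{2k}+(\xi/\delta)^L\big)\,p&\text{in case (b)}.\end{cases}
$$

Put $\eta=\int\nu$. In case (a), choose $L=\lfloor\delta N/(\mathrm ed^2)\rfloor$, which is at least $r+1$ for large $M$. Then (14) gives $\eta\le C\mathrm e^{-L}$. In case (b), choose $L=\max\{r+1,2k\}$. Then (14) gives $\eta\le CM^{-2k}$.

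**Step 4: the operators.** Define

$$
\sigma^{(m)}:=\frac1{M(1+\eta)}\int\big(f(u)+\nu(u)\,\pi\otimes\rho_B\big)_{A_mB}\otimes x(u)^{\otimes(M-1)}\,\mathrm du .
$$

These operators are positive, and by (12) they have the marginals in (7). Their sum $\Sigma$ is a state, invariant under permutations of $A^M$. By (12) and (9),

$$
\operatorname{Tr}_{A^M}\big[(\mathbb 1+H)^{\otimes M}\Sigma\big]=\frac{q\,\mathcal I_Np+\mathcal I_{M-1}\nu}{1+\eta}\;\rho_B .
$$

The right side is a scalar multiple of $\rho_B$. Hence the same partial trace vanishes for $\Sigma-\Sigma_{A^M}\otimes\rho_B$, for every $H\in\mathfrak h$. Fact 1 gives $\Sigma=\Sigma_{A^M}\otimes\rho_B$. ∎

*Proof of Lemma 3.* Let $\gamma$ be the left side of (8), and let $k=\kappa$. Replace $s$ by $s+\rho-s(\mathbb 1)$. Now $s(\mathbb 1)=\rho$, and

$$
R(U):=\operatorname{Tr}_A[Us(U)]-t(U)\rho_B
$$

has degree at most $2D$ and satisfies $\|R(U)\|_1\le\gamma$.

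Substitute $U=\mathrm e^{iX}$ with $X$ Hermitian. For a power series $g$ in $X$, let $g_j$ be its homogeneous part of degree $j$, and put $\|g_j\|=\sup_{\|X\|_\infty\le1}\|g_j(X)\|_1$. Fact 3, applied along $\theta\mapsto\mathrm e^{i\theta X}$, gives

$$
\|R_j\|\le\gamma(2D)^j,\qquad\|t_j\|\le(2D)^j.
$$

Since $t_0=1$, we have $(1/t)_j=-\sum_{l=1}^jt_l\,(1/t)_{j-l}$ for $j\ge1$. By induction, $\|(1/t)_j\|\le(4D)^j$. Consequently $\tilde s=s/t$ satisfies $\tilde s(0)=\rho$ and

$$
\operatorname{Tr}_A[\mathrm e^{iX}\tilde s(X)]-\rho_B=R/t,\qquad\|(R/t)_j\|\le2\gamma(4D)^j. \tag{15}
$$

Let $\mathcal A$ be the set of degree-$k$ Taylor polynomials of $\operatorname{Tr}_A[\mathrm e^{iX}g(X)]-\rho_B$, where $g$ runs over all polynomial maps with $g=PgP$ and $g(0)=\rho$. This is an affine subspace of a finite-dimensional space, and it depends only on $\rho$.

We claim that $0\notin\mathcal A$. Otherwise some $g$ satisfies $\operatorname{Tr}_A[\mathrm e^{iX}g(X)]=\rho_B+O(\|X\|^{k+1})$. This is an identity between Taylor coefficients, so it persists for the holomorphic extension of $g$ to non-Hermitian $X$. Substitute $X=-i\log(\mathbb 1+H)$ with $H\in\mathfrak h$, truncate at degree $k$, and take the Hermitian part. The result solves (6) to order $k+1$, contradicting $\kappa=k$.

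Thus $\mathcal A$ has positive distance from $0$. The degree-$k$ Taylor polynomial of $R/t$ lies in $\mathcal A$, so (15) yields $2\gamma(4D)^k\ge c$. ∎

## 3. Order of Convergence (Bounds for a Fixed State)

### 3.1. Direct Bound

**Theorem 4.** *For every finite-dimensional state $\rho$ and every $M$, we have $\Delta_M^\star(\rho)\le CM^{-\kappa}$ if $\kappa<\infty$, and $\Delta_M^\star(\rho)\le C\mathrm e^{-cM}$ if $\kappa=\infty$.*

*Proof.* By enlarging $C$, we may assume that $M$ is large. Take the operators of Lemma 2, and put

$$
\rho'=\frac{\rho+\eta\,\pi\otimes\rho_B}{1+\eta},\qquad\theta=\frac1{1+\eta/\lambda}.
$$

Since $P\rho'P\le\rho+\eta P$, we have $\theta P\rho'P\le\rho$. Let $P_m$ denote $P$ acting on $A_mB$. Then

$$
\omega^{(m)}:=\theta M\,P_m\sigma^{(m)}P_m+(\rho-\theta P\rho'P)_{A_mB}\otimes\pi^{\otimes(M-1)}
$$

is a state with marginal $\rho$ on $A_mB$. By Fact 4,

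$$
F(\omega,\tau\otimes\rho_B)\ge\sum_mF\big(\theta P_m\sigma^{(m)}P_m,\sigma^{(m)}\big)=\sqrt\theta\,\operatorname{Tr}[P\rho']\ge\frac{\sqrt\theta}{1+\eta}.
$$

Hence $\Delta_M^\star(\rho)^2\le1-F^2\le\eta/\lambda+2\eta$. ∎

### 3.2. Converse Bound

**Theorem 5.** *If $\kappa<\infty$, then $\Delta_M^\star(\rho)\ge cM^{-\kappa}$ for every $M$.*

*Proof.* The maps $s$ and $t$ in (5), restricted to unitaries, satisfy the hypotheses of Lemma 3 with $D=M$ and $s(\mathbb 1)=\rho$. For unitary $G$, the left side of (5) has trace norm at most $\|\omega-\tau\otimes\rho_B\|_1$. ∎

*Remark.* The proof of Theorem 4 bounds the purified distance, so (3) holds for that criterion too. As $\varepsilon\to0$, the number of registers needed for error $\varepsilon$ is $\Theta(\varepsilon^{-1/\kappa})$ if $\kappa<\infty$, and $O(\log\frac1\varepsilon)$ otherwise.

### 3.3. Values of the Splitting Order

For a channel $\mathcal N$ from $B$ to $A$, let $\kappa(\mathcal N)$ be the order of its Choi state $\rho$. Let $V:B\to A\otimes E$ be any isometric dilation, and let $\psi_{AEB}$ be the corresponding purification of $\rho$. The map $w\mapsto\operatorname{Tr}_E[w\psi]$ sends the Hermitian operators on $E$ onto $\mathcal H_P$, and sends $\mathbb 1$ to $\rho$. Moreover,

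$$
\operatorname{Tr}_{AE}[(G\otimes w)\psi]=\tfrac1b\big(V^\dagger(G\otimes w)V\big)^{\mathsf T}.
$$

So (6) is equivalent to the existence of a Hermitian-valued polynomial $w$ with

$$
w(0)=\mathbb 1_E,\qquad V^\dagger\big((\mathbb 1+H)\otimes w(H)\big)V=\mathbb 1_B+O(\|H\|^k). \tag{16}
$$

**Proposition 6 (Generic states).** *Let $\mathcal K=\{\operatorname{Tr}_AX:X\in\mathcal H_P\}$.*

1. *We have $\kappa\ge2$ if and only if $\operatorname{Tr}_A[H\rho]\in\mathcal K$ for all $H\in\mathfrak h$.*
2. *If $\mathcal K$ contains every Hermitian operator on $B$, then $\kappa=\infty$. Otherwise, almost every state with support projection $P$ has $\kappa=1$.*
3. *Let $\rho\propto\sum_{i=1}^\ell|y_i\rangle\langle y_i|$, where the $y_i\in A\otimes B$ are independent standard complex Gaussian vectors and $d\ell\ge b$. Almost surely, $\kappa=1$ if $\ell<b$, and $\kappa=\infty$ if $\ell\ge b$.*

*Remark.* For a channel with Kraus operators $K_i$, item 1 reads $\mathcal N^\dagger(H)\in\operatorname{span}\{K_i^\dagger K_j\}$ for all $H$. This is the Hamiltonian-in-Kraus-span condition of quantum metrology [20, 21], for all rotations of the output. Equation (16) continues that condition to higher orders.

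*Proof.* Item 1 is the linear term of (6).

For item 2, suppose first that $\mathcal K$ is the whole space. Then $\operatorname{Tr}_A$ has a linear right inverse $\Gamma$ with values in $\mathcal H_P$, and the iteration (10) solves (6) to every order.

Next, for fixed $P$, the condition in item 1 defines a linear subspace of operators $\rho\in\mathcal H_P$. It suffices to show that if this subspace is all of $\mathcal H_P$, then $\mathcal K$ is the whole space. In that situation, any Hermitian $Y$ orthogonal to $\mathcal K$ satisfies $P(G\otimes Y)P=0$ for all $G$. Since $\rho_B>0$, the vectors $(G\otimes\mathbb 1)y$ with $y\in\operatorname{ran}P$ span $A\otimes B$. Hence $Y=0$.

For item 3, the assumption $d\ell\ge b$ makes $\rho_B>0$ almost surely. If $\ell<b$, then $\dim\mathcal K\le\ell^2<b^2$. Given its support, $\rho$ has a density, so item 2 applies. If $\ell\ge b$, the operators $\operatorname{Tr}_A|y_i\rangle\langle y_j|$ span all operators on $B$ when $y_i=|0\rangle|i\rangle$ for $i\le b$. Spanning is witnessed by a nonzero minor, which is a polynomial in the real coordinates of the $y_i$. It therefore holds almost surely. ∎

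The intermediate orders occur for a familiar family. Let $\mathcal R_n$ be the channel that receives $n$ qudits and outputs one chosen uniformly at random. Let $\mathcal S_n$ be its restriction to the symmetric subspace, where it is the partial trace over $n-1$ qudits.

**Proposition 7 (Every integer occurs).** *For all $n\ge1$ and $d\ge2$, we have $\kappa(\mathcal R_n)=\kappa(\mathcal S_n)=n$.*

*Proof.* Dilate $\mathcal R_n$ by letting the environment hold the chosen index $i$ and the other $n-1$ qudits. Write $H_T=\prod_{j\in T}H_j$ for $T\subseteq[n]$, where $H_j$ is $H$ acting on qudit $j$. Take $w$ block diagonal in $i$, with blocks

$$
w_i=\sum_{T\subseteq[n]\setminus\{i\}}c_{|T|}H_T,\qquad c_j=(-1)^j\binom{n-1}j^{-1}.
$$

We have $(n-j)c_j+jc_{j-1}=0$ for $1\le j\le n-1$. Hence

$$
V^\dagger\big((\mathbb 1+H)\otimes w\big)V=\frac1n\sum_{i=1}^n(\mathbb 1+H_i)w_i=\mathbb 1+(-1)^{n-1}H^{\otimes n}.
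$$

Restricting the input preserves (16), so $\kappa(\mathcal S_n)\ge\kappa(\mathcal R_n)\ge n$.

Suppose that (16) holds for $\mathcal S_n$ with $k=n+1$. Use as dilation the inclusion of the symmetric subspace into $\mathbb C^d\otimes(\mathbb C^d)^{\otimes(n-1)}$. Fix a nonzero $H\in\mathfrak h$, and write

$$
\langle z^{\otimes(n-1)},w(\theta H)z^{\otimes(n-1)}\rangle=\sum_j\theta^jg_j(\bar z,z),
$$

with polynomials $g_j$. Evaluating (16) on $z^{\otimes n}$ gives

$$
\big(\langle z,z\rangle+\theta\langle z,Hz\rangle\big)\sum_j\theta^jg_j(\bar z,z)=\langle z,z\rangle^n+O(\theta^{n+1}).
$$

Comparing coefficients yields $\langle z,z\rangle\,g_n(\bar z,z)=(-\langle z,Hz\rangle)^n$. This polynomial identity remains true when $\bar z$ is replaced by an independent variable $\bar y$. So $\langle y,Hz\rangle=0$ whenever $y\perp z$. Then $H$ is a scalar, which is a contradiction. ∎

Finally, the exponential bound in (3) cannot be improved in general, apart from its constants.

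**Proposition 8 (Amplitude damping).** *Let $\rho$ be the Choi state of the channel with Kraus operators $K_0=\operatorname{diag}(1,\sqrt\mu)$ and $K_1=\sqrt{1-\mu}\,|0\rangle\langle1|$, where $0<\mu<1$. Then $\kappa=\infty$ and $\Delta_M^\star(\rho)\ge\frac18(\mu/2)^M$.*

*Proof.* The four operators $K_i^\dagger K_j$ are linearly independent, so $\kappa=\infty$ by Proposition 6.

Take $G=\operatorname{diag}(1,2/\mu)$ in (5). Then $t(G)\ge1$, and $s(G)$ is a positive element of $\mathcal H_P$. Hence $Y=\operatorname{Tr}_A[Gs(G)]$ is the transpose of $\sum w_{ij}K_i^\dagger GK_j$ for some matrix $w\ge0$. Its diagonal entries are $w_{00}$ and $2w_{00}+(1-\mu)w_{11}$, so $Y_{11}-2Y_{00}\ge0$. The same combination of entries of $t(G)\rho_B$ is at most $-\frac12$. Thus $\|Y-t(G)\rho_B\|_1\ge\frac14$. By (5), this norm is at most $(2/\mu)^M\|\omega-\tau\otimes\rho_B\|_1$. ∎

## 4. A One-Shot Estimate (Bounds for a Fixed $M$)

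For the maximally mixed reference state, the order-two information of [2] is given by

$$
\mathrm e^{I_2^*(\rho\|\pi)}=\inf_{\sigma_B}\ d\,\big\|\sigma_B^{-1/4}\rho\,\sigma_B^{-1/4}\big\|_2^2,
$$

where $\sigma_B$ runs over invertible states. It is at most $d^2$, because $\rho\le d^2\,\pi\otimes\rho_B$.

**Theorem 9.** *For every finite-dimensional state $\rho$ and every $M$,*

$$
\Delta_M^\star(\rho)\le\frac dM\,\mathrm e^{\frac12I_2^*(\rho\|\pi)}\le\frac{d^2}M .
$$

*The bound is achieved by separable decoys that are uncorrelated with $A_mB$ and whose state depends only on $d$ and $M$.*

*Proof.* Let $W$ be as in Fact 5, put $x=W/\operatorname{Tr}W$, and take

$$
\omega^{(m)}=\rho_{A_mB}\otimes\mathbb E\,x^{\otimes(M-1)},\qquad\tau=\frac1M\sum_m\pi_{A_m}\otimes\mathbb E\,x^{\otimes(M-1)} .
$$

Let $\partial_a$ denote the derivative with respect to $W$ in the direction $Z_a$. Since $Z_a$ is traceless,

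$$
\sum_m(Z_a)_{A_m}\otimes x^{\otimes(M-1)}=(\operatorname{Tr}W)\,\partial_a\big(x^{\otimes M}\big).
$$

The density of $W$ vanishes on the boundary of the positive cone, and its logarithmic derivative along $Z_a$ is $d\operatorname{Tr}[W^{-1}Z_a]$. Expand $\rho=\pi\otimes\rho_B+\sum_aZ_a\otimes X_a$ and integrate by parts. With $y_a=\operatorname{Tr}[x^{-1}Z_a]$, we get

$$
\omega-\tau\otimes\rho_B=-\frac dM\,\mathbb E\Big[x^{\otimes M}\otimes\sum_ay_aX_a\Big].
$$

By Fact 5,

$$
\mathbb E[y_ay_{a'}]=\frac{(2d^2-1)(2d^2-2)}{d(d^2-1)}\,\delta_{aa'},
$$

and the coefficient is less than $4d$. Hölder's inequality gives $\|Y\|_1\le\|\sigma_B^{-1/4}Y\sigma_B^{-1/4}\|_2$. Together with the Cauchy–Schwarz inequality, this yields

$$
\frac12\|\omega-\tau\otimes\rho_B\|_1\le\frac d{2M}\Big(4d\sum_a\big\|\sigma_B^{-1/4}X_a\sigma_B^{-1/4}\big\|_2^2\Big)^{1/2}\le\frac{d^{3/2}}M\big\|\sigma_B^{-1/4}\rho\,\sigma_B^{-1/4}\big\|_2 .
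$$

It remains to minimize over $\sigma_B$. ∎

*Remark.* The worst-case order $d^2/M$ can also be extracted from optimal port-based teleportation [9]. What Theorem 9 adds is the entropic bound and the explicit separable decoys. For $\rho^{\otimes n}$ and $M=\lceil\mathrm e^{nR}\rceil$, it gives the error exponent $R-\log d-\frac12I_2^*(\rho\|\pi)$. When $R>4\log d$, this exceeds $R/2$. For a correlated state, it then exceeds the exact exponent of i.i.d. decoys found in [3].

## 5. Applications in Quantum Information Theory

We apply Lemmas 2 and 3 to channel simulation and storage of unitaries (Section 5.1), and then to teleportation from several copies (Section 5.2).

### 5.1. Port-Based Simulation, and Storage and Retrieval

Let $\mathcal N$ be a known channel with output $A$.

**Definition 10 (Port-based simulation).**

1. Alice and Bob share an arbitrary state, of which Bob holds the ports $A_1,\dots,A_M$.
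2. Alice measures the input together with her share and announces an outcome $m\in[M]$.
3. Bob outputs $A_m$ without any correction.

Let $\varepsilon_M^{\mathtt{pb}}(\mathcal N)$ be the infimum of $\frac12\|\widetilde{\mathcal N}-\mathcal N\|_\diamond$ over the channels $\widetilde{\mathcal N}$ obtained in this way.

**Definition 11 (Storage and retrieval).**

1. A circuit makes at most $M$ queries to an unknown unitary $U$ on $A$ and stores a quantum state. Adaptive, controlled, and inverse queries are allowed.
2. After the queries have ended, a fixed channel acts on the stored state and an input. This implements a channel $\widetilde{\mathcal N}_U$.

Let $\varepsilon_M^{\mathtt{sr}}(\mathcal N)$ be the infimum of $\sup_U\frac12\|\widetilde{\mathcal N}_U-U\mathcal N(\cdot)U^\dagger\|_\diamond$ over such protocols.

**Theorem 12.** *Let $\mathcal N$ be a finite-dimensional channel of order $\kappa$. There are constants $c,C>0$, depending on $\mathcal N$, such that for all $M$,*

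$$
cM^{-2\kappa}\le\varepsilon_M^{\mathtt{sr}}(\mathcal N)\le\varepsilon_M^{\mathtt{pb}}(\mathcal N)\le CM^{-2\kappa}\qquad\text{if }\kappa<\infty,
$$

*and both errors are at most $C\mathrm e^{-cM}$ if $\kappa=\infty$.*

*Remark.* Applying $\mathcal N$ and then teleporting optimally gives error $O(M^{-2})$ [8, 9]. By Theorem 12, that order is optimal exactly when $\kappa=1$. For amplitude damping, the main example of [11], an exponentially small error is achievable at every damping strength in $(0,1)$.

*Proof.* For the upper bound, we may take $M$ large and apply Lemma 2 to the Choi state $\rho$. Let the shared state purify $\tau$, and let the input be half of a maximally entangled state $\Phi$ with reference $B$. Alice then holds a purification of $\tau\otimes\rho_B=\sum_m\sigma^{(m)}$.

Every decomposition of a state into positive operators is induced by a measurement on its purifying system [22]. So Alice has a measurement whose outcome $m$ leaves $\sigma^{(m)}$ on $A^MB$. By (7), the resulting channel is

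$$
\widetilde{\mathcal N}=\frac{\mathcal N+\eta\,\pi\operatorname{Tr}[\,\cdot\,]}{1+\eta}, \tag{17}
$$

and its error is at most $\eta$.

For the middle inequality, apply $U$ to every port and store the shared state.

For the lower bound, purify a storage-and-retrieval protocol. The stored state is a unit vector $\phi_U$, which is a polynomial of degree at most $M$ in $U$ and $\bar U$. Retrieval is an isometry $J$ with output $A\otimes E$. Put

$$
\psi_U:=U_A^\dagger\,(J\otimes\mathbb 1_B)(\phi_U\otimes\Phi).
$$

Its marginal $\rho_U$ on $AB$ is the Choi state of $U^\dagger\widetilde{\mathcal N}_U(\cdot)U$. As in the no-programming theorem [23], the relation $J^\dagger J=\mathbb 1$ gives

$$
\operatorname{Tr}_{AE}\big[U_A|\psi_U\rangle\langle\psi_{\mathbb 1}|\big]=\langle\phi_{\mathbb 1}|\phi_U\rangle\,\rho_B .
$$

We apply Lemma 3 with $D=M+1$ and

$$
s(U)=P\operatorname{Tr}_E\big[|\psi_U\rangle\langle\psi_{\mathbb 1}|\big]P,\qquad t(U)=\langle\phi_{\mathbb 1}|\phi_U\rangle .
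$$

Inserting the two projections changes $|\psi_U\rangle\langle\psi_{\mathbb 1}|$ by at most $\|Q\psi_U\|+\|Q\psi_{\mathbb 1}\|$ in trace norm. Also $\|s(\mathbb 1)-\rho\|_1\le\|\rho_{\mathbb 1}-\rho\|_1$. Hence every protocol satisfies

$$
\|\rho_{\mathbb 1}-\rho\|_1+2\sup_U\sqrt{\operatorname{Tr}[Q\rho_U]}\ \ge\ cM^{-\kappa}. \tag{18}
$$

If the protocol has error $\varepsilon$, the left side is at most $2\varepsilon+2\sqrt\varepsilon\le4\sqrt\varepsilon$. ∎

### 5.2. Teleportation from Several Copies

Now let the input in Definitions 10 and 11 be $|z\rangle^{\otimes n}$, for an unknown unit vector $z\in\mathbb C^d$. The goal is to output one copy of $|z\rangle$ in the first task, and one copy of $U|z\rangle$ in the second. The *infidelity* is the probability that the output fails the projection onto this target, in the worst case over $z$ and $U$.

**Theorem 13.** *Fix $d\ge2$ and $n\ge1$. The optimal infidelity of port-based teleportation with $M$ ports and $n$ input copies is $\Theta(M^{-2n})$. The same holds for storage and retrieval with $M$ queries and $n$ input copies. The constants depend on $d$ and $n$.*

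*Remark.* Each additional copy gains a factor of order $M^{-2}$. The protocol also works for mixed states: by (17), it maps $\varrho^{\otimes n}$ to $(\varrho+\eta\pi)/(1+\eta)$, with $\eta=O(M^{-2n})$.

*Proof.* The channel $\mathcal R_n$ maps $\varrho^{\otimes n}$ to $\varrho$. So Theorem 12 and Proposition 7 give both upper bounds.

It suffices to prove the lower bound for storage and retrieval. Take a protocol with infidelity $\varepsilon$, and restrict its input to the symmetric subspace. We estimate the two terms of (18) for $\mathcal N=\mathcal S_n$.

On each input $|z\rangle\langle z|^{\otimes n}$, the outputs of $\widetilde{\mathcal N}_{\mathbb 1}$ and $\mathcal S_n$ differ by at most $2\sqrt\varepsilon$ in trace norm. These inputs span the operators on the symmetric subspace. Hence $\|\rho_{\mathbb 1}-\rho\|_1\le C\sqrt\varepsilon$.

For the second term, let $K_i$ be Kraus operators of $U^\dagger\widetilde{\mathcal N}_U(\cdot)U$. Averaging the infidelity over the unit sphere gives $\sum_i\mathcal E(K_i)\le\varepsilon$, where

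$$
\mathcal E(K):=\int\big\|(\mathbb 1-|z\rangle\langle z|)\,Kz^{\otimes n}\big\|^2\,\mathrm dz
$$

is a positive semidefinite quadratic form.

The form vanishes at $K$ exactly when $Kz^{\otimes n}$ is parallel to $z$ for every $z$. In that case, the coordinates $f_j(z)$ of $Kz^{\otimes n}$ satisfy $z_lf_j=z_jf_l$. Since $d\ge2$, it follows that $f_j=z_jg$ for one homogeneous polynomial $g$ of degree $n-1$. Equivalently, $K$ is the restriction of $\mathbb 1\otimes\langle y|$ for some $y\in(\mathbb C^d)^{\otimes(n-1)}$.

So the kernel of $\mathcal E$ is the span of the Kraus operators of $\mathcal S_n$, which corresponds to the range of $P$ under vectorization. The form is positive definite on the orthogonal complement, and therefore $\operatorname{Tr}[Q\rho_U]\le C\varepsilon$ for every $U$. Now (18) and Proposition 7 give $\sqrt\varepsilon\ge cM^{-n}$. ∎

## 6. Conclusions and Discussions

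The square-root decay of convex splitting comes from the independence of the decoys. Once they may be correlated, the polynomial order of the error is set by the linear equations (6). Positivity, which those equations ignore, affects only constants when $\kappa$ is finite. When $\kappa=\infty$, it costs at most an exponentially small error, and Proposition 8 shows that this cost can be unavoidable.

Apart from Theorem 9, our bounds concern a fixed state or channel. The order $\kappa$ is discontinuous in the state, and the constants are not uniform. We have not determined the leading constants for finite $\kappa$, nor the best exponential rate for $\kappa=\infty$.

We leave two further questions open. The first is the reliability function of correlated convex splitting for $\rho^{\otimes n}$, for which (1) and Theorem 9 give lower bounds. The second is the infidelity in Theorem 13 when $n$ grows with $M$. An answer would connect the order $M^{-2n}$ to the exponentially small error for a known state.
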